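# A short proof that $k$-submodularity is testable in $\ell_p$ distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Haris and Palit that, for fixed $k$, $k$-submodularity can be tested in $\ell_p$ distance with one-sided error and a number of queries independent of the dimension. Our tester identifies variables at random and checks a few local inequalities. It is non-adaptive and makes $2^{O_k(p^2/\varepsilon^2)}$ queries. The same argument shows that a bounded $k$-submodular function is $\varepsilon$-close in $\ell_p$ to a $k$-submodular function of $O_k(p^2/\varepsilon^2)$ variables. For $k=1$ and $p=2$, this removes the logarithmic factor from the junta theorem of Feldman and Vondrák. Apart from textbook inequalities, the only result we import is the local characterization of $k$-submodularity.

## 1 Introduction

A set function is submodular if
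$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)\qquad\text{for all }X,Y\subseteq[n].$$
For a fixed integer $k\ge1$, $k$-submodularity is the corresponding condition when each element may receive one of $k$ labels or stay unlabeled. The domain is then the hypergrid $\{0,1,\dots,k\}^n$.

We work in the $\ell_p$-testing model [BRY14]. A tester queries a function $f$ with values in $[0,1]$. It must reject with probability at least $2/3$ if $f$ is at $\ell_p$ distance at least $\varepsilon$ from every $k$-submodular function with values in $[0,1]$. It has *one-sided error* if it always accepts a $k$-submodular $f$.

The main theorem of Haris and Palit [HP26, Theorem 1.1] asserts that there is an adaptive one-sided tester making
$$(p/\varepsilon)^2\cdot 2^{(p/\varepsilon)^2\log(p/\varepsilon)}\tag{1}$$
queries. Their argument first proves a junta theorem, using a greedy selection of coordinates, a boosting lemma, concentration of self-bounding functions and a bootstrapping step. It then learns the junta implicitly, using Fourier analysis, influence estimation, two pruning phases and a search over discretized juntas. In this paper a single threshold selects the junta, and the tester does no learning.

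### 1.1 Our Results

**Theorem 1.1.** *For all $p\ge1$ and $\varepsilon\in(0,1)$, $k$-submodularity has a non-adaptive $\ell_p$-tester with one-sided error that makes at most $2^{C_k(p/\varepsilon)^2}$ queries, where $C_k=O(k^4\log(k+1))$.*

This bound is smaller than (1) once $\log(p/\varepsilon)\ge C_k$, and it never exceeds (1) by more than a factor depending only on $k$. As in [HP26], we regard $k$ as fixed; see Section 1.4. We also obtain a stronger form of [HP26, Theorem 1.2], which gives $O(\varepsilon^{-2}\log(1/\varepsilon))$ coordinates for $p=2$.

**Theorem 1.2.** *For all $p\ge1$ and $\varepsilon\in(0,1)$, every $k$-submodular function with values in $[0,1]$ is within $\ell_p$ distance $\varepsilon$ of another such function that depends on $O(k^3p^2/\varepsilon^2)$ coordinates.*

The dependence on $\varepsilon$ is optimal already for linear functions with $k=1$ and $p=2$ [FV16].

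### 1.2 Prior Work

In Hamming distance, testing submodularity with constant $\varepsilon$ takes $2^{\tilde\Theta(\sqrt n)}$ queries [SV14, PY26]. In $\ell_2$ distance, Feldman and Vondrák [FV16] approximated submodular functions by juntas of size $O(\varepsilon^{-2}\log(1/\varepsilon))$. Blais and Bommireddi [BB17] combined this with implicit learning to obtain a two-sided $\ell_p$-tester with $2^{\tilde O(\varepsilon^{-\max(2,p)})}$ queries.

Haris and Palit extend both steps to the hypergrid. Their written analysis gives acceptance probability $2/3$, and it reaches $\ell_p$ by testing in $\ell_2$ with accuracy $\varepsilon^{p/2}$. We do not see how it yields one-sided error or the dependence on $p$ in (1). Our proof establishes both.

Several of our ingredients have precedents.

- Controlling marginal gains at uniform points by those at sparse points is the idea of [FV16], who use the boosting lemma of [GV06]. Lemma 3.2 is a substitute for that step.
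- Condition (C1) below is the self-bounding property [Von10, HP26].
- Lemma 3.3 is a moment inequality of the kind in [BBLM05]. We prove it by the usual hybrid expansion of a covariance, as in [Cha08].
- Random partitions of the variables come from junta testing [FKRSS04], and their analysis through intersecting families is due to [BWY12].
- Lemma 4.4 is a known bound, usually obtained by Frankl's random walk method (see [FLST14]). We include a short induction.

### 1.3 Technical Overview

**Finding the junta.** Let $o_i(y)$ be the amount by which a $k$-submodular $f$ varies when only $y_i$ is changed. By diminishing marginal gains, *any* subset of the coordinates of $y$ provides an upper bound on $o_i(y)$. Splitting the coordinates into $p$ random classes therefore gives $p$ independent upper bounds. We multiply them and apply AM–GM to get
$$\sum_i\|o_i\|_p=O(kp).$$
For $p=2$ this already proves the junta theorem. If $J$ holds the coordinates of largest norm, then by the Efron–Stein inequality, averaging out the others causes squared error at most $\sum_{i\notin J}\|o_i\|_2^2=O(k^2/|J|)$. The argument uses only local inequalities, and it still works if they fail on rare occasions.

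**Testing.** The tester maps the $n$ variables at random to a constant number $m$ of variables and checks those inequalities for the resulting function. This operation preserves $k$-submodularity, so the error is one-sided. If violations are rare, the function of $m$ variables is usually near a $k$-submodular junta. A second moment calculation and the intersecting-family bound transfer this conclusion to $f$.

### 1.4 Discussion and Open Problems

The bounds in [HP26] do not display $k$, but the junta size must depend on it. Take $n=k$, and let $f(x)$ indicate that some coordinate equals $1$. This function is $k$-submodular. If $|J|\le k/2$, then with probability at least $1/2$ no coordinate in $J$ equals $1$. Given any such values on $J$, the probability that $f=0$ lies in $[1/e,1/\sqrt2]$. So $f$ is at $\ell_2$ distance more than $0.3$ from every function of the coordinates in $J$.

We do not know whether the number of queries can be made independent of $k$, or polynomial in $1/\varepsilon$. We do not revisit the Hamming-distance results of [HP26].

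### 1.5 Organization

Section 2 introduces the local inequalities. Section 3 proves a robust version of Theorem 1.2. Section 4 presents the tester and proves Theorem 1.1.

## 2 Preliminaries

Let $\Sigma=\{0,1,\dots,k\}$ and $K=k+1$, where $0$ means "unlabeled". Write $x\preceq y$ if $x$ is obtained from $y$ by setting some coordinates to $0$. Write $x^{i\to a}$ for $x$ with coordinate $i$ set to $a$. Norms are taken under the uniform distribution. A *$\delta$-random* set contains each element independently with probability $\delta$.

**Definition 2.1 ($k$-submodularity).** Define commutative operations on $\Sigma$ by $a\sqcap a=a\sqcup a=a\sqcup0=a$ and $a\sqcap0=0$, and by $a\sqcap b=a\sqcup b=0$ for distinct nonzero $a,b$. Apply them coordinatewise. A function $g:\Sigma^m\to[0,1]$ is *$k$-submodular* if $g(x)+g(y)\ge g(x\sqcap y)+g(x\sqcup y)$ for all $x,y$.

The *marginal gains* of $g$ are $\Delta_i^ag(x)=g(x^{i\to a})-g(x^{i\to0})$.

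**Theorem 2.2** ([WŽ16]; classical for $k=1$). *A function $g$ is $k$-submodular if and only if it has both of the following properties.*

- *Diminishing marginal gains: $\Delta_i^ag(x)\ge\Delta_i^ag(y)$ for all $i$, $a$ and $x\preceq y$.*
- *Pairwise monotonicity: $\Delta_i^ag(y)+\Delta_i^bg(y)\ge0$ for all $i$, $y$ and distinct $a,b\in[k]$.*

We call the inequalities of the second kind *triangles at $y$*. By chaining, the first property is equivalent to the inequalities
$$\Delta_i^ag(y^{j\to0})-\Delta_i^ag(y)\ge0\qquad(i\ne j,\ y_j\ne0,\ a\in[k]),$$
which we call *squares at $y$*.

Let $g_J$ be the function obtained from $g$ by averaging over the coordinates outside $J$. This projection contracts every $\ell_p$ norm and satisfies $(g_A)_B=g_{A\cap B}$. It preserves $k$-submodularity, because it is an average of restrictions.

Define the *drop* and the *oscillation* of $g$ in coordinate $i$ by
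$$s_i(y)=g(y)-\min_{a\in\Sigma}g(y^{i\to a}),\qquad o_i(y)=\max_{a\in\Sigma}s_i(y^{i\to a}).$$
Then $0\le s_i\le o_i\le1$, and $o_i(y)$ does not depend on $y_i$. If a random $y_i$ takes each value with probability at least $\delta$, then
$$\mathbb E_{y_i}\,s_i(y)\ge\delta\,o_i(y).\tag{2}$$

**Definition 2.3 (Local checks).** For $y\in\Sigma^m$ and $S\subseteq[m]$, let $y^{S,b}$ agree with $y$ on $S$ and equal $b$ elsewhere. We say that $g$ *passes at $(y,S)$* if the following hold, and that it *fails* there otherwise.

- **(C1)** $\sum_is_i(z)\le3$ for each $z\in\{y,\,y^{S,0},\,y^{S,1}\}$.
- **(C2)** $o_i(y)\le2o_i(y^{S,0})+2o_i(y^{S,1})$ for every $i$.
- **(C3)** All squares and triangles at $y$ hold.

**Lemma 2.4.** *A $k$-submodular $g:\Sigma^m\to[0,1]$ passes at every $(y,S)$.*

*Proof.* Theorem 2.2 gives (C3).

For (C1), fix any $z$. Give each coordinate with $z_i=0$, one after another, the value that attains the minimum in $s_i(z)$. By diminishing marginal gains, step $i$ lowers $g$ by at least $s_i(z)$. So these coordinates contribute at most $1$.

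For $z_i\ne0$, put $d_i=\Delta_i^{z_i}g(z)$. Pairwise monotonicity gives $s_i(z)\le2\max(d_i,0)$. Starting again from $z$, set the coordinates with $d_i>0$ to zero one after another. Step $i$ lowers $g$ by at least $d_i$. So the nonzero coordinates contribute at most $2$.

For (C2) with $k\ge2$, let $u=\max_{a\in\Sigma}\Delta_i^ag(y)\ge0$. Pairwise monotonicity puts every $\Delta_i^ag(y)$ in $[-u,u]$, so $o_i(y)\le2u$. Since $y^{S,0}\preceq y$, we have $u\le o_i(y^{S,0})$.

For $k=1$ we have $o_i=|\Delta_i^1g|$ and $y^{S,0}\preceq y\preceq y^{S,1}$. Thus $\Delta_i^1g(y)$ lies between $\Delta_i^1g(y^{S,1})$ and $\Delta_i^1g(y^{S,0})$, and (C2) follows. ∎

## 3 Junta approximation from local checks

### 3.1 Setup

Replacing $p$ by $2\lceil p/2\rceil\le2p$ can only increase distances. So from now on $p$ is an even integer. Set
$$\kappa=\lceil5000K^3p^2/\varepsilon^2\rceil.$$
Both $p$ and $\log_2\kappa$ are at most $\sqrt\kappa$, so
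$$2^{-\kappa}\le\kappa^{-p}\le\varepsilon^p.\tag{3}$$

Call $g:\Sigma^m\to[0,1]$ *good* if it fails at $(y,S)$ with probability at most
$$\eta=K^{-3\kappa}/m,$$
where $y$ is uniform and $S$ is an independent $1/p$-random set.

**Theorem 3.1 (Robust junta approximation).** *If $g$ is good, there is a $k$-submodular $h:\Sigma^m\to[0,1]$ that depends on at most $\kappa$ coordinates and satisfies $\|g-h\|_p\le2\varepsilon$.*

By Lemma 2.4, every $k$-submodular function is good. So Theorem 3.1, applied with $\varepsilon/2$, implies Theorem 1.2.

### 3.2 Two lemmas on oscillations

The first lemma is the central step.

**Lemma 3.2.** *If $g$ is good, there are weights $w_i\ge0$ with $\sum_iw_i\le16pK$ and $\|o_i\|_p\le w_i+(p\eta)^{1/p}$.*

*Proof.* Let $v_i(y,S)$ be the right side of (C2), and let $w_i=\mathbb E_{y,S}\,v_i(y,S)$. The coordinates of $y^{S,b}$ are independent, and each takes every value with probability at least $1/(pK)$. By (2) and (C1),
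$$\sum_i\mathbb E\,o_i(y^{S,b})\le pK\,\mathbb E\sum_is_i(y^{S,b})\le pK(3+m\eta)\le4pK.$$
Hence $\sum_iw_i\le16pK$.

Fix a partition $S_1,\dots,S_p$ of $[m]$. Let $\beta$ be the probability over $y$ that $g$ fails at some $(y,S_c)$. Outside that event, (C2) gives $o_i(y)^p\le\prod_cv_i(y,S_c)$. These factors are independent, since they read disjoint sets of coordinates of $y$. By AM–GM,
$$\|o_i\|_p\le\Big(\prod_{c=1}^p\mathbb E_y\,v_i(y,S_c)+\beta\Big)^{1/p}\le\frac1p\sum_{c=1}^p\mathbb E_y\,v_i(y,S_c)+\beta^{1/p}.$$
Now average over the partition, placing each coordinate in an independent uniform class. Each $S_c$ is $1/p$-random, so the first term averages to $w_i$. Also $\mathbb E\,\beta^{1/p}\le(\mathbb E\,\beta)^{1/p}\le(p\eta)^{1/p}$. ∎

The second lemma takes the place of the Efron–Stein inequality for general $p$.

**Lemma 3.3.** *Let $\lambda=\varepsilon^2/(4pK)$. If $g$ is good and $\sum_{i\notin J}\|o_i\|_p^p\le\lambda^{p-1}$, then $\|g-g_J\|_p\le\varepsilon$.*

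*Proof.* Put $r=g-g_J$ and $\rho=\|r\|_p$. Number the coordinates outside $J$ as $1,\dots,\ell$; the index $i$ ranges over these. Let $y,y'$ be independent and uniform. Let $z^i$ be $y$ with its first $i$ coordinates taken from $y'$. Then
$$\rho^p=\sum_i\mathbb E\big[r(y)^{p-1}\big(g(z^{i-1})-g(z^i)\big)\big].$$

Condition on everything except $y_i$ and $y_i'$. The $i$th term becomes the covariance of $r(y)^{p-1}$ and $g(z^{i-1})$ as functions of $y_i$. Their oscillations are at most $pR_i^{p-2}o_i(y)$ and $o_i(z^i)$, where $R_i=\max_a|r(y^{i\to a})|\le1$. A covariance is at most a quarter of the product of the oscillations. Neither $R_i$ nor $z^i$ depends on $y_i$, so (2) gives
$$\rho^p\le\frac{pK}4\sum_i\mathbb E\big[R_i^{p-2}\,s_i(y)\,o_i(z^i)\big].$$

Points $y$ with $\sum_is_i(y)>3$ contribute at most $m\eta$ to this sum. Put $W=0$ at those points and $W=\sum_is_i(y)\,o_i(z^i)$ elsewhere. With $o^*=\max_io_i$, we have $R_i\le|r(y)|+o^*(y)$. Hölder's inequality now gives
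$$\rho^p\le\frac{pK}4\Big(\big(\rho+\|o^*\|_p\big)^{p-2}\,\|W\|_{p/2}+m\eta\Big).\tag{4}$$

We bound the three quantities on the right.

- By Hölder, $W^{p-1}\le3^{p-2}\sum_is_i(y)\,o_i(z^i)^{p-1}$, and the $i$th summand has mean at most $\|o_i\|_p^p$. So $\|W\|_{p/2}\le\|W\|_{p-1}\le3\lambda$.
- Since $\|o^*\|_p^p\le\lambda^{p-1}$, we have $p\|o^*\|_p\le p^{1/p}(p\lambda)^{1-1/p}\le2\sqrt{p\lambda}\le\varepsilon$.
- By (3), $pKm\eta\le\kappa2^{-3\kappa}\le\varepsilon^p$.

Suppose that $\rho>\varepsilon$. Then $(\rho+\|o^*\|_p)^{p-2}\le e\rho^{p-2}$, and (4) yields $\rho^p\le(\frac{3e}{16}+\frac14)\rho^p<\rho^p$, a contradiction. ∎

### 3.3 Proof of Theorem 3.1

Let $\tau=16pK/\kappa$ and $J=\{i:w_i>\tau\}$, so that $|J|\le\kappa$. By (3), $m\eta\le\tau^{p-1}$. Lemma 3.2 gives
$$\sum_{i\notin J}\|o_i\|_p^p\le2^{p-1}\big(16pK\tau^{p-1}+pm\eta\big)\le17pK(2\tau)^{p-1}\le(68K\tau)^{p-1}\le\lambda^{p-1}.$$
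Hence $\|g-g_J\|_p\le\varepsilon$ by Lemma 3.3.

It remains to make $g_J$ exactly $k$-submodular, which we do by the standard device of adding a small concave term. For a function of the coordinates in $J$, a square or triangle using a direction outside $J$ holds with equality. So consider one at a point $x$ with its directions in $J$.

Its left side for $g_J$ is the average of its left side for $g$ over the points $y$ that agree with $x$ on $J$. Condition (C3) fails for at most a $K^\kappa\eta\le4^{-\kappa}$ fraction of these points. The average is therefore at least $-2\cdot4^{-\kappa}$.

Let $\phi(x)=1-2^{-t(x)}$, where $t(x)$ counts the nonzero coordinates of $x$ in $J$. For $i\in J$ and $a\in[k]$ we have $\Delta_i^a\phi(x)=2^{-1-t(x^{i\to0})}$. So the same left side for $\phi$ is at least $2^{-\kappa}$.

Since $\varepsilon2^{-\kappa}\ge2\cdot4^{-\kappa}$, the function $h=(1-\varepsilon)g_J+\varepsilon\phi$ satisfies every square and triangle. It is $k$-submodular by Theorem 2.2, takes values in $[0,1]$, and is within $\varepsilon$ of $g_J$ everywhere. ∎

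## 4 Testing by random identification of variables

### 4.1 Algorithm

Set $m=3K^{10\kappa}$. For a map $\pi:[n]\to[m]$, define $f^\pi:\Sigma^m\to[0,1]$ by
$$f^\pi(y)=f(y\circ\pi)=f(y_{\pi(1)},\dots,y_{\pi(n)}).$$
Throughout, $\pi$ is uniformly random. The distribution of $f^\pi$ is invariant under permutations of $[m]$.

The *type* of a pair $(y,S)$ records how often each symbol occurs in $y$ inside $S$ and outside $S$. There are at most $(m+1)^{2K}$ types. By the invariance, the probability that $f^\pi$ fails at $(y,S)$ depends only on the type.

> **Algorithm 1.**
> 1. For one pair $(y,S)$ of each type, repeat $2m^2$ times: draw a fresh $\pi$, and **reject** if $f^\pi$ fails at $(y,S)$.
> 2. If no check failed, **accept**.

### 4.2 Analysis

**Theorem 4.1.** *Algorithm 1 has the following properties.*

1. *It always accepts a $k$-submodular $f$.*
2. *It is non-adaptive and makes $m^{O(K)}$ queries.*
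3. *If it rejects $f$ with probability less than $2/3$, then $f$ is within $\ell_p$ distance $34\varepsilon$ of a $k$-submodular function with values in $[0,1]$.*

Since $m^{O(K)}=2^{O(K^4\log K\cdot p^2/\varepsilon^2)}$, running the algorithm with $\varepsilon/35$ proves Theorem 1.1.

The operations $\sqcap$ and $\sqcup$ act coordinatewise, so $f^\pi$ is $k$-submodular whenever $f$ is. Item 1 thus follows from Lemma 2.4. Item 2 holds because each check reads $O(K^2m^2)$ values at predetermined points.

For Item 3, a pair with failure probability above $m^{-2}$ would cause rejection with probability at least $1-e^{-2}>2/3$. So for the rest of the section we assume that
$$\Pr_\pi[f^\pi\text{ fails at }(y,S)]\le m^{-2}\qquad\text{for all }(y,S).\tag{5}$$
By Markov's inequality, $f^\pi$ is then good with probability at least $1-K^{3\kappa}/m\ge0.9$.

Call $y\in\Sigma^m$ *balanced* if each symbol occurs exactly $m/K$ times. For balanced $y$, the point $y\circ\pi$ is uniform in $\Sigma^n$. Random strings are nearly balanced, in the following sense.

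**Balancing.** Draw $N$ independent uniform symbols from a set of size $M$, where $M$ divides $N$. Each count has standard deviation at most $\sqrt{N/M}$. So the counts can be equalized by changing $d$ symbols, where $\mathbb E\,d\le\sqrt{MN}$.

We first show that such changes hardly affect $f^\pi$.

**Lemma 4.2.** *If $y$ is balanced and $y'$ differs from it in at most $d$ places, then $\mathbb E_\pi|f^\pi(y)-f^\pi(y')|\le16Kd/m$.*

*Proof.* We may assume $d\le m/(2K)$. Walk from $y$ to $y'$ one coordinate at a time. At each point $z$ of the walk, every symbol occurs at least $m/(2K)$ times.

By (5) and (C1), the drops of $f^\pi$ satisfy $\sum_j\mathbb E_\pi s_j(z)\le4$. By symmetry, coordinates holding the same symbol contribute equally. So $\mathbb E_\pi s_j(z)\le8K/m$ for every $j$. A step from $z$ to $z'$ in coordinate $j$ changes $f^\pi$ by at most $s_j(z)+s_j(z')$. Sum over the steps. ∎

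For a function $g$ and a set $A$ of its coordinates, let
$$D_g(A)=\mathbb E\,|g(x)-g(x')|^p,$$
where $(x,x')$ is a uniform pair of points agreeing on $A$. Jensen's inequality and the triangle inequality give
$$\|g-g_A\|_p\le D_g(A)^{1/p}\le2\|g-h\|_p\tag{6}$$
for every $h$ that depends only on $A$.

**Lemma 4.3.** *Fix $T\subseteq[m]$ of size $m/3$, and let $A=\pi^{-1}(T)$. Then*
$$\Pr_\pi\big[\,|D_{f^\pi}(T)-D_f(A)|>\varepsilon^p\,\big]\le4^{-\kappa-1}.$$

*Proof.* For an array $Y$ with rows $y^1,\dots,y^4\in\Sigma^m$, put
$$\Psi(Y)=\mathbb E_\pi\Big[\big(|f^\pi(y^1)-f^\pi(y^2)|^p-D_f(A)\big)\big(|f^\pi(y^3)-f^\pi(y^4)|^p-D_f(A)\big)\Big].$$
Let $(y^1,y^2)$ and $(y^3,y^4)$ be independent uniform pairs, each agreeing on $T$. Then
$$\mathbb E_Y\Psi(Y)=\mathbb E_\pi\big(D_{f^\pi}(T)-D_f(A)\big)^2.$$

The columns of $Y$ are independent. They are uniform over the $K^2$ patterns $(a,a,b,b)$ inside $T$, and over all $K^4$ patterns outside $T$. Equalize the pattern counts in each of the two parts. This gives an array $\tilde Y$ with balanced rows that differs from $Y$ in $d$ columns, where $\mathbb E\,d\le2K^2\sqrt m$.

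Given $A$, the pairs $(\tilde y^1\circ\pi,\tilde y^2\circ\pi)$ and $(\tilde y^3\circ\pi,\tilde y^4\circ\pi)$ are independent uniform pairs agreeing on $A$. Hence $\Psi(\tilde Y)=0$.

The integrand of $\Psi$ is $p$-Lipschitz in each of the four values of $f^\pi$. Lemma 4.2 therefore gives $\Psi(Y)\le64pKd/m$. Using $\sqrt m\ge2^{5\kappa}$, $512pK^3\le2^\kappa$ and (3), we get
$$\mathbb E_Y\Psi(Y)\le128pK^3/\sqrt m\le4^{-2\kappa-1}\le\varepsilon^{2p}\,4^{-\kappa-1}.$$
Markov's inequality finishes the proof. ∎

Let $\mu$ denote the distribution of a $1/3$-random subset.

**Lemma 4.4.** *Let $t$ be an integer, and let $\mathcal A,\mathcal B$ be families of subsets of $[n]$. If $|A\cap B|\ge t$ for all $A\in\mathcal A$ and $B\in\mathcal B$, then $\mu(\mathcal A)\mu(\mathcal B)\le4^{-t}$.*

*Proof.* Use induction on $n$; the case $n=0$ is trivial. Let $\mathcal A_0,\mathcal A_1\subseteq2^{[n-1]}$ be the sections of $\mathcal A$ in which $n$ is absent and present, respectively. Define $\mathcal B_0,\mathcal B_1$ likewise, and put $c_{uv}=4^t\mu(\mathcal A_u)\mu(\mathcal B_v)$.

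By induction, $c_{00},c_{01},c_{10}\le1$ and $c_{11}\le4$. Expanding $(1-c_{00})(4-c_{11})\ge0$ gives
$$4c_{00}+c_{11}\le4+c_{00}c_{11}=4+c_{01}c_{10}\le5.$$
Hence $4^t\mu(\mathcal A)\mu(\mathcal B)=(4c_{00}+2c_{01}+2c_{10}+c_{11})/9\le1$. ∎

*Proof of Theorem 4.1, Item 3.*

**Step 1: $f$ is close to a junta.** Choose a uniform set $T\subseteq[m]$ of size $m/3$, independently of $\pi$. Then $A=\pi^{-1}(T)$ has distribution $\mu$.

When $f^\pi$ is good, Theorem 3.1 gives a function of at most $\kappa$ coordinates within $2\varepsilon$ of it. The set $T$ contains these coordinates with probability at least $\prod_{j=0}^{\kappa-1}\frac{m/3-j}{m-j}\ge4^{-\kappa}$. In that case $D_{f^\pi}(T)\le(4\varepsilon)^p$ by (6). By Lemma 4.3 and (6), the family
$$\mathcal A=\{A\subseteq[n]:\|f-f_A\|_p\le5\varepsilon\}$$
satisfies $\mu(\mathcal A)\ge(0.9-0.25)\,4^{-\kappa}$.

Thus $\mu(\mathcal A)^2>4^{-2\kappa-1}$. By Lemma 4.4, there are $A,B\in\mathcal A$ whose intersection $L$ has at most $2\kappa$ elements. For $F=f_L$ we obtain
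$$\|f-F\|_p\le\|f-f_A\|_p+\|(f-f_B)_A\|_p\le10\varepsilon.$$

**Step 2: the junta is close to $k$-submodular.** Turn a uniform $y\in\Sigma^m$ into a balanced $\tilde y$ by changing $d$ coordinates, where $\mathbb E\,d\le\sqrt{Km}$. Since $\tilde y\circ\pi$ is uniform,
$$\mathbb E_\pi|f^\pi(\tilde y)-F^\pi(\tilde y)|^p=\|f-F\|_p^p.$$
Moving from $\tilde y$ back to $y$ changes $f^\pi$ by at most $16Kd/m$ on average, by Lemma 4.2. It changes $F^\pi$ with probability at most $|L|d/m$. Therefore
$$\mathbb E_\pi\|f^\pi-F^\pi\|_p^p\le(10\varepsilon)^p+p(16K+2\kappa)\sqrt{K/m}\le(11\varepsilon)^p,$$
since the second term is at most $3\kappa^22^{-5\kappa}\le\varepsilon^p$.

So $\|f^\pi-F^\pi\|_p\le22\varepsilon$ with probability at least $3/4$. Also $f^\pi$ is good with probability at least $0.9$, and $\pi$ is injective on $L$ with probability at least $1-2\kappa^2/m\ge0.9$. Fix a $\pi$ with all three properties.

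Theorem 3.1 gives a $k$-submodular $h$ with $\|F^\pi-h\|_p\le24\varepsilon$. As $F^\pi$ depends only on $\pi(L)$, projecting gives $\|F^\pi-h_{\pi(L)}\|_p\le24\varepsilon$.

Finally, rename coordinate $\pi(i)$ as $i$ for each $i\in L$. This turns $F^\pi$ into $F$, and it turns $h_{\pi(L)}$ into a $k$-submodular function $H:\Sigma^n\to[0,1]$. We conclude that
$$\|f-H\|_p\le\|f-F\|_p+\|F-H\|_p\le34\varepsilon.\qquad∎$$

## References

[BB17] E. Blais and A. Bommireddi. Testing submodularity and other properties of valuation functions. ITCS 2017. arXiv:1611.07879.

[BBLM05] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 2005.

[BRY14] P. Berman, S. Raskhodnikova and G. Yaroslavtsev. $L_p$-testing. STOC 2014.

[BWY12] E. Blais, A. Weinstein and Y. Yoshida. Partially symmetric functions are efficiently isomorphism-testable. FOCS 2012. arXiv:1112.5741.

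[Cha08] S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36, 2008.

[FKRSS04] E. Fischer, G. Kindler, D. Ron, S. Safra and A. Samorodnitsky. Testing juntas. *J. Comput. Syst. Sci.* 68, 2004.

[FLST14] P. Frankl, S. J. Lee, M. Siggers and N. Tokushige. An Erdős–Ko–Rado theorem for cross $t$-intersecting families. *J. Combin. Theory Ser. A* 128, 2014. arXiv:1303.0657.

[FV16] V. Feldman and J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM J. Comput.* 45, 2016. arXiv:1307.3301.

[GV06] M. Goemans and J. Vondrák. Covering minimum spanning trees of random subgraphs. *Random Structures & Algorithms* 29, 2006.

[HP26] T. Haris and D. Palit. Testing $k$-submodularity. arXiv:2606.30433, 2026.

[PY26] D. Palit and Y. Yoshida. Submodularity is barely testable. arXiv:2611.02374, 2026.

[SV14] C. Seshadhri and J. Vondrák. Is submodularity testable? *Algorithmica* 69, 2014.

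[Von10] J. Vondrák. A note on concentration of submodular functions. arXiv:1005.2791, 2010.

[WŽ16] J. Ward and S. Živný. Maximizing $k$-submodular functions and beyond. *ACM Trans. Algorithms* 12, 2016. arXiv:1409.1399 (Theorem 7).
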